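# Markov properties of Max-ARMA and other max-stable processes for modelling flood events

Claude

*Autonomous unpublished manuscript*

**Abstract**

Max-stable time series, such as max-autoregressive moving average (Max-ARMA) processes, represent river flow as the upper envelope of separate flood events. Forecasting with them requires knowing how much of the past matters, but their Markov property has been classified only at order one. We classify all stationary max-stable Markov chains of order two, with no regularity assumptions. Apart from processes of period two, saw-tooth max-autoregressions and their time reversals, these chains form an infinite-dimensional family whose events are log-concave. Every strictly log-concave hydrograph occurs, however slowly it rises. At any finite order, we show that either the chain is periodic or its events decay at a common geometric rate. We also prove that every Max-ARMA$(p,q)$ process is Markov of order $q+\max\{p,q\}$, that this bound is sharp, and that a converse holds. The results give closed-form forecast distributions conditional on the infinite past.

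*Keywords: extreme value theory, max-stable processes, Max-ARMA processes, higher-order Markov chains, log-concavity, flood forecasting.*

## 1 Introduction

A time series whose large values come in bursts, each with a rise and a recession, can be viewed as the upper envelope of a collection of events. Stationary max-stable processes have this form (de Haan, 1984). Their best known parametric examples are the Max-ARMA$(p,q)$ processes of Davis and Resnick (1989).

D'Arcy and Tawn (2024) derive the extremal index $\theta$ and the lagged dependence coefficients $\chi_\kappa$ of these processes, and fit them to the River Thames. Their fitted events have a saw-tooth recession and peak almost at once, whereas observed floods can take weeks to build. They suggest a much larger $q$ as a remedy. It is natural to ask what this does to the memory of the process, and more generally which event shapes are compatible with a short memory. The linear theory is discouraging, since a Gaussian ARMA process with a non-trivial moving average part is not Markov of any order.

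Existing results for max-stable processes point the same way. Dombry and Eyi-Minko (2014) prove that the stationary first-order chains are the Max-ARMA(1,0) processes and their time reversals, including the independent and constant cases. Papastathopoulos and Strokorb (2016) show that, under a positive continuous density, conditional independence given the remaining coordinates forces independence. Chains with max-stable transition copulas are widely used (Smith et al., 1997; Papastathopoulos et al., 2019), but are not in general max-stable as processes. For Max-ARMA forecasting, Davis and Resnick (1989) use max-linear point predictors, and Wang and Stoev (2011) sample conditionally from a truncated representation.

Our main result, Theorem 2, lists all stationary max-stable Markov chains of order two. The list is much richer than at order one, and contains Max-ARMA$(1,q)$ processes with arbitrarily long rising limbs. Theorem 1 gives the structure shared by chains of every finite order. Theorem 3 shows that all Max-ARMA processes have finite memory and uses this to characterise them.

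We rely on the conditional distributions found by Wang and Stoev (2011) and Dombry and Eyi-Minko (2013). The device of rescaling these to separate an exponential factor from a polynomial one comes from Dombry and Eyi-Minko (2014) and Papastathopoulos and Strokorb (2016). Améndola et al. (2022) track which innovations can affect which observations in a related way, for finite max-linear networks. The sufficiency part of Theorem 2 uses the single-crossing property of log-concave sequences (Karlin, 1968). A related Markov structure for envelopes of parabolas appears in Groeneboom (1989).

Section 2 defines the processes, and Section 3 states the three theorems. Section 4 gives the forecast distributions. The proofs are collected in Section 5, and Section 6 is a discussion.

## 2 Model definition and conditional structure

Throughout, $\{X_t:t\in\mathbb Z\}$ is a stationary max-stable process with unit Fréchet margins. It can be written as
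$$X_t=\max_{f\in\Phi}f_t,$$
where $\Phi$ is a Poisson process on $[0,\infty)^{\mathbb Z}\setminus\{0\}$. The intensity $\mu$ is shift invariant, with $\mu(f_0>1)=1$ and $\mu(zA)=\mu(A)/z$ for $z>0$. We call the sequences $f$ *storms*, and "almost every storm" refers to $\mu$.

A *moving maxima process* has a single summable *profile* $\psi\ge0$:
$$X_t=\max_{j\in\mathbb Z}\psi_{t-j}Z_j,\qquad \Pr(Z_j\le z)=e^{-\gamma/z},\qquad \gamma=\Big(\sum_k\psi_k\Big)^{-1},$$
with independent $Z_j$. For each $j$ its storms are $z\psi_{\cdot-j}$, where $z$ runs over a Poisson process with intensity $\gamma z^{-2}dz$ and largest point $Z_j$. Such a storm has *age* $t-j$ at time $t$. The process is *causal* if $\psi_0=1$ and $\psi_k=0$ for $k<0$.

The Max-ARMA$(p,q)$ process is the stationary solution of
$$X_t=\max\{\alpha_1X_{t-1},\dots,\alpha_pX_{t-p},\beta_0Z_t,\dots,\beta_qZ_{t-q}\},\tag{2.1}$$
where $0\le\alpha_i<1$, $\beta_0=1$ and $\beta_j\ge0$. We allow $p=0$. It is the causal moving maxima process with
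$$\psi_k=\max\{\beta_k,\alpha_1\psi_{k-1},\dots,\alpha_p\psi_{k-p}\},\qquad \beta_k=0\text{ for }k>q.\tag{2.2}$$

A *window* is a set $W$ of $m$ consecutive times. The process is *Markov of order $m$* if its values before $W$ and its values after $W$ are conditionally independent given $X_W$. This implies the same property for every larger $m$. It is unaffected by time reversal and by strictly increasing marginal transformations.

Almost surely each $X_w$ is attained by a unique storm, the *owner* of $w$. Common ownership partitions $W$ into *blocks*, and we write $\Pi$ for this partition. Storms that own no point of $W$ are *hidden*. For $\pi=\{B_1,\dots,B_k\}$, let $M_\pi$ be the restriction of $\mu^{\otimes k}$ to those $(f^1,\dots,f^k)$ in which each $f^i$ is positive and strictly the largest on $B_i$. We use the following consequences of the Mecke formula (Dombry and Eyi-Minko, 2013).

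- **(F1)** On $\{\Pi=\pi\}$ the owners have law $e^{-V(x)}M_\pi$. Here $x$ is their maximum on $W$, and $V(x)=\mu(f_w>x_w\text{ for some }w\in W)$.
- **(F2)** Given $X_W=x$ and $\Pi$, the owners are independent. The owner of $B$ has law $\mu$ conditioned on $f=x$ on $B$ and $f<x$ on $W\setminus B$.
- **(F3)** Given the owners, the hidden storms form a Poisson process with intensity $\mathbf 1\{f<x\text{ on }W\}\mu$.

## 3 Markov properties

### 3.1 Chains of any finite order

Call $s$ a *contact point* of $f$, with *slope* $\eta>0$, if $f_s>0$ and $f_t\le\eta^{t-s}f_s$ for all $t$. At such a time $f$ meets its least log-concave majorant.

**Theorem 1.** *If $\{X_t\}$ is Markov of order $m$, then exactly one of the following holds.*

*(a) Almost every storm is periodic, with period at most $m$.*

*(b) There are constants $C<\infty$ and $\lambda\in(0,1)$ such that almost every storm attains its maximum at some time $\tau$ and satisfies $f_t\le C\lambda^{|t-\tau|}f_\tau$ for all $t$. Moreover, every window within the convex hull of its support contains a contact point.*

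In case (b) the process is a moving maximum with a random profile $F$, normalised to have maximum $F_0=1$. The usual expressions
$$\theta=1\Big/E\sum_tF_t,\qquad \chi_\kappa=\theta\,E\sum_t\min\{F_t,F_{t+\kappa}\}$$
give $\theta>0$ and $\chi_\kappa=O(\lambda^{\kappa/2})$.

Geometric decay is not sufficient for finite memory. The causal profile $\psi_k=(a^k+b^k)/2$, with $0<a<b<1$, has no contact point after time 0. A recession with a fast and a slow component of this form is therefore not Markov of any order.

### 3.2 Chains of order two

The *growth rates* of a storm are $r_t(f)=f_{t+1}/f_t\in[0,\infty]$, defined unless both values vanish. A storm is *log-concave* if its support is an interval and $f_t^2\ge f_{t-1}f_{t+1}$ for all $t$. For such a storm we set the undefined rates to $\infty$ before the support and to $0$ after it, so that $r_t$ is non-increasing in $t$. Let
$$\sigma(\cdot)=\mu(f_0>1,\ r_0\in\cdot),$$
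which is the limiting law of $X_1/X_0$ given that $X_0$ is large.

**Theorem 2.** *A stationary max-stable process is Markov of order two if and only if it has one of the following forms.*

*(i) It is a Max-ARMA$(2,0)$ process with $\alpha_1^2<\alpha_2$, or the time reversal of one.*

*(ii) It satisfies $X_{t+2}=X_t$ for all $t$.*

*(iii) After a $\mu$-null set is discarded, all storms are log-concave and the following conditions hold:*

- **(R1)** *$r_0(f)<r_0(g)$ implies $r_1(f)\le r_1(g)$;*
- **(R2)** *$\sigma$ is singular with respect to Lebesgue measure;*
- **(R3)** *for each atom $\rho\in(0,\infty)$ of $\sigma$, the storms with $r_0=\rho$ are all proportional on $t\le0$, or are all proportional on $t\ge0$.*

Condition (R1) says that successive growth rates lie on one non-decreasing curve, shared by all storms. For a single log-concave profile, (R1) and (R2) are automatic. Condition (R3) then fails exactly when some rate is taken on a bounded interval of at least two times. This gives the following.

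**Corollary 1.** *A moving maxima process is Markov of order two if and only if it has form (i), or its profile is log-concave and each of its growth rates in $(0,\infty)$ occurs either once or infinitely often.*

For the Max-ARMA(1,0) process the rate $\alpha_1$ occurs infinitely often, in agreement with the first-order theory. The corollary also covers every Max-ARMA$(1,q)$ process with
$$\beta_1>\beta_2/\beta_1>\dots>\beta_q/\beta_{q-1}>\alpha_1,$$
however large $q$ is. Another example is the gamma hydrograph of Nash (1957), $\psi_k=(k+1)^ae^{-bk}$ for $k\ge0$, with $a,b>0$.

**Remark 1.** Form (iii) can involve a continuum of shapes. Take storms proportional to shifts of $\exp\{-(t-U)^2/2\}$, with a random phase $U\in[0,1)$. Then $r_1=r_0/e$, and the process is Markov of order two exactly when the law of $U$ is singular. A Cantor phase therefore gives a second-order chain, whereas a uniform phase does not.

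### 3.3 Max-ARMA$(p,q)$ processes

**Theorem 3.**

*(a) Every Max-ARMA$(p,q)$ process is Markov of order $q+\max\{p,q\}$.*

*(b) For all $p,q\ge1$ and $0<\alpha<1<\beta$, the process $X_t=\max\{\alpha X_{t-p},Z_t,\beta Z_{t-q}\}$ is not Markov of any smaller order.*

*(c) A causal moving maxima process is a Max-ARMA process if and only if it is Markov of some finite order and, for each $\kappa$, the law of $X_\kappa/X_0$ has finitely many atoms.*

The gamma hydrograph shows that the condition on atoms cannot be dropped from (c).

## 4 Forecasting and simulation

First take a log-concave profile as in Corollary 1, and put $\rho=X_0/X_{-1}$. Let $\mathcal A=\{k:r_{k-1}(\psi)\ge\rho\}$. Let $\mathcal B=\{k:r_{k-1}(\psi)=\rho\}$ if this set is non-empty, and $\mathcal B=\mathcal A$ otherwise. For levels $y_1,\dots,y_n>0$, write
$$d_k=\max_{1\le t\le n}\frac{\psi_{k+t}}{y_t}-\frac{\psi_k}{X_0}.$$
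Then
$$\Pr(X_1\le y_1,\dots,X_n\le y_n\mid X_s,\,s\le0)=\frac{\sum_{k\in\mathcal B}\psi_k\mathbf 1\{d_k\le0\}}{\sum_{k\in\mathcal B}\psi_k}\exp\Big\{-\gamma\sum_{k\in\mathcal A}(d_k)_+\Big\}.\tag{4.1}$$
The chance of exceeding a flood level in the next $n$ days thus depends only on the last two observations.

For a general Max-ARMA process, let $m=q+\max\{p,q\}$ and $W=\{1-m,\dots,0\}$. Section 5.4 shows that the blocks can be read from $X_W$. Call a block *late* if it lies in $\{1-q,\dots,0\}$. Put $v_j=\max_{w\in W}\psi_{w-j}/X_w$, and let $J_B$ be the set of $j\in\{1-2q,\dots,0\}$ for which this maximum is attained exactly on $B$. Then $X_1\ge\max_i\alpha_iX_{1-i}$, and for $y>0$ at or above this bound,
$$\Pr(X_1\le y\mid X_s,\,s\le0)=\exp\Big\{-\gamma\sum_{k=0}^q\Big(\frac{\beta_k}y-v_{1-k}\Big)_+\Big\}\prod_{B\text{ late}}\frac{\sum_{j\in J_B}v_j\mathbf 1\{\beta_{1-j}\le yv_j\}}{\sum_{j\in J_B}v_j}.\tag{4.2}$$
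Iterating either transition law simulates exact continuations of a given path.

## 5 Proofs

### 5.1 Two consequences of the Markov property

Suppose that $\{X_t\}$ is Markov of order $m$. Let $\mathcal K$ be the set of storms in the support of $\mu$, for the product topology, that satisfy
$$\limsup_{|t|\to\infty}f_t^{1/|t|}\le1.\tag{5.1}$$
For $a>1$ we have $\sum_t\mu(f_t>a^{|t|})<\infty$, so $\mathcal K$ has full measure. It is invariant under shifts and scaling, and every open set meeting it has positive measure. Let $\mathcal C$ consist of $0$ and all finite maxima of members of $\mathcal K$.

Fix a window $W$, a point $w_0\in W$, and times $s$ before $W$ and $t$ after $W$. Write $X_W=u/z$ with $u_{w_0}=1$, and rescale the owners by multiplying them by $z$. By homogeneity, $M_\pi$ is the product of $z^{|\pi|-1}dz$ and a measure for the rescaled owners.

Let $\omega_\pi(u)$ be the density of $u$ under the latter measure, relative to a dominating measure common to all $\pi$. Let $P_{\pi,u}$ be the conditional law of the rescaled owners given $u$, and let $h$ be their maximum. For $a,b\in(0,\infty]$ define the polynomial
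$$Q_{a,b}(z)=\sum_\pi\omega_\pi(u)\,P_{\pi,u}(h_s\le a,\,h_t\le b)\,z^{|\pi|}.$$
By (F1) and (F3),
$$\Pr\Big(X_s\le\frac az,\,X_t\le\frac bz\,\Big|\,X_W=\frac uz\Big)=\frac{Q_{a,b}(z)}{Q_{\infty,\infty}(z)}\exp\{-z\mu(f<u\text{ on }W;\ f_s>a\text{ or }f_t>b)\}.$$
Conditional independence therefore gives
$$Q_{a,b}Q_{\infty,\infty}\,e^{zD}=Q_{a,\infty}Q_{\infty,b},\qquad D=\mu(f<u\text{ on }W,\ f_s>a,\ f_t>b).$$

Given $u$, the variable $z$ has a positive density on $(0,\infty)$. So for almost every $u$ the identity holds for all rational $a,b$ and all $z$, and hence for all $a,b$ by right continuity. The function $e^{zD}$ is rational only if $D=0$. It follows that, for almost every $u$ and all $a,b$,
$$D=0\quad\text{whenever }Q_{a,b}\not\equiv0,\tag{5.2}$$
and
$$Q_{a,b}\,Q_{\infty,\infty}=Q_{a,\infty}\,Q_{\infty,b}.\tag{5.3}$$

**Lemma 1.** *If $f\in\mathcal K$, $c\in\mathcal C$ and $f\le c$ on a window $W$, then $f\le c$ at all times before $W$ or at all times after $W$. Equivalently, successive elements of $\{t:f_t>c_t\}$ differ by at most $m$.*

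*Proof.* Suppose that $f_s>c_s$ and $f_t>c_t$, with $s$ before $W$ and $t$ after it. Replace $c$ by $\max\{(1+\epsilon)c,\epsilon c'\}$, where $c'\in\mathcal C$ is positive on $W$ and $\epsilon$ is small. We can then choose $a,b$ and a vector $y$ with $c_s<a<f_s$, $c_t<b<f_t$ and $f<y<c$ on $W$.

With positive probability, $\Phi$ has a point close to each storm making up $c$, and all its other points are small on $W\cup\{s,t\}$. Hence
$$\Pr(X_W>y,\ X_s\le a,\ X_t\le b)>0.$$
By (5.2) and homogeneity, for some $x>y$ the set $\{g:g<x\text{ on }W,\ g_s>a,\ g_t>b\}$ is $\mu$-null. This set is open and contains $f$, a contradiction. ∎

For $w\in W$ define the *class* of possible owners
$$\mathcal K_w(u)=\{f\in\mathcal K:f_w=u_w,\ f<u\text{ on }W\setminus\{w\}\}.$$
When all $m$ classes are non-empty, define the *floor*
$$\ell_t=\max_{w\in W}\ \inf_{f\in\mathcal K_w(u)}f_t.$$
A class is *active at $t$* if one of its members exceeds $\ell_t$ at time $t$.

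**Lemma 2.** *For Lebesgue almost every $u$ whose classes are all non-empty, no class is active both at a time before $W$ and at a time after $W$.*

*Proof.* Let $\pi$ be the partition into singletons. Its measure for $u$ has Lebesgue density
$$\prod_{w\in W}u_w^{-2}\,\mu(f_w>1,\ u_wf_v<u_vf_w\text{ for all }v\in W\setminus\{w\}),$$
which is positive when the classes are non-empty. Under $P_{\pi,u}$ the owners are independent. The owner of $w$ lies in $\mathcal K_w(u)$, and its law charges every non-empty relatively open subset of that class.

Fix $s$ before $W$ and $t$ after it. The coefficient of $z^{2m}$ in (5.3) shows that $h_s$ and $h_t$ are independent under $P_{\pi,u}$. Take $a>\ell_s$ and $b>\ell_t$. Let $\xi_w<1$ and $\zeta_w<1$ be the probabilities that the owner of $w$ exceeds $a$ at $s$ and exceeds $b$ at $t$, respectively. Then
$$P_{\pi,u}(h_s\le a,\,h_t\le b)=\prod_w(1-\xi_w)(1-\zeta_w)>0.$$

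So some $c\in\mathcal C$ equals $u$ on $W$ and has $c_s\le a$ and $c_t\le b$. By Lemma 1 no owner has both exceedances, so the same probability also equals $\prod_w(1-\xi_w-\zeta_w)$. Comparing factors gives $\xi_w\zeta_w=0$ for every $w$. Now let $a\downarrow\ell_s$ and $b\downarrow\ell_t$. ∎

### 5.2 Proof of Theorem 1

**Case 1: some member of $\mathcal K$ is summable.**

Let $s$ be a contact point of any $f\in\mathcal K$, with slope $\eta$. Suppose that $0<\eta'<\eta$ and $f_{s+k}\le\eta'^{\,k}f_s$ for $1\le k\le m$. The sequence
$$c_t=\max_{1\le k\le m}\eta'^{\,k}f_{t-k}$$
lies in $\mathcal C$. It satisfies $c_s<f_s$, and $f\le c$ on $\{s+1,\dots,s+m\}$. Lemma 1 gives $f_t\le c_t$ for all $t>s$. The bound $f_t\le\eta'^{\,t-s}f_s$ holds for $t\le s$, so by induction it holds for all $t$.

Now put
$$\eta^*=\max_{1\le k\le m}(f_{s+k}/f_s)^{1/k}\le\eta.\tag{5.4}$$
If $\eta^*=0$, then $f$ vanishes after $s$. Otherwise $\eta^*$ is a slope at $s$, and the maximising time $s+k$ is another contact point with this slope. The same argument applies backwards in time.

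A summable storm has a peak, which is a contact point with slope 1. Iterating from it proves the assertion about contact points for summable storms. At the last peak $\eta^*<1$, and similarly at the first peak in reversed time. Hence some $g\in\mathcal K$ has $g_0=1$ and $g_t\le C_0\lambda^{|t|}$, with $\lambda\in(0,1)$.

Choose $n\ge1$ with $C_0\lambda^n\le1/2$, and let $f\in\mathcal K$ be arbitrary. There is an $s$ such that $f_t<2f_s$ whenever $|t-s|\le n+m$, since repeated doubling in bounded steps would contradict (5.1). Take
$$W=\{s+n,\dots,s+n+m-1\},\qquad c=\Big(\max_{W}f\Big)\max_{w\in W}g_{\cdot-w}.$$
Then $f\le c$ on $W$ and $c_s<f_s$. By Lemma 1,
$$f_t\le2C_0\lambda^{t-s-n-m}f_s\qquad\text{for }t\ge s+n+m.$$
The mirror bound holds on the left. Thus $f_t\le C_1\lambda^{|t-s|}f_s$ for all $t$, with $C_1$ independent of $f$. In particular $f$ is summable and peaks within a bounded distance of $s$. This proves (b).

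**Case 2: no member of $\mathcal K$ is summable.**

For $n\ge1$ and non-negative rationals $a_k$, consider the set of times
$$T(f)=\Big\{t:f_t>\max_{0<|k|\le n}a_kf_{t+k}\Big\}.$$
We use a standard recurrence argument (compare Dombry and Kabluchko, 2017). The set $A=\{f:\sup T(f)=0\}$ is scale invariant, and its shifts are disjoint. So
$$\int_{A\cap\{f_0>1\}}\sum_k\frac{f_k}{f_0}\,d\mu=\sum_k\mu(A,\ f_k>1)\le\mu(f_0>1)=1.$$
Almost every storm in $A$ is therefore summable, whence $\mu(A)=0$. The same holds with $\inf$ in place of $\sup$. For almost every $f$, each non-empty $T(f)$ is thus unbounded in both directions. By Lemma 1 it meets every window.

Fix such an $f$. For $f_s>0$ write $f^{(s)}=f_{s+\cdot}/f_s$. Let $n\to\infty$ and let each $a_k$ increase strictly to $f_s/f_{s+k}\in(0,\infty]$, so that $s\in T(f)$ throughout. A given window has a point $w$ lying in infinitely many of these sets, and this point satisfies $f^{(w)}\le f^{(s)}$.

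Choose $s\in\{1,\dots,m\}$ with $f^{(s)}$ minimal, in the coordinatewise order, among the points of that window where $f$ is positive. There are $w\in\{s+1,\dots,s+m\}$ and $s'\in\{1,\dots,m\}$ with
$$f^{(s')}\le f^{(w)}\le f^{(s)}.$$
Minimality gives $f^{(w)}=f^{(s)}$. So a shift by $w-s\le m$ multiplies $f$ by a constant, and this constant is 1 by (5.1). This proves (a). ∎

### 5.3 Proof of Theorem 2

**Sufficiency.** Forms (i) and (ii) are clearly Markov of order two, so assume (iii). We may take the retained set of storms to be shift invariant.

By (R1), only countably many values in $(0,\infty)$ can be preceded by two different growth rates. Discard the storms that ever take such a value when it is not an atom of $\sigma$. They form a null set. The remaining storms have two properties.

**(P1)** *If $r_0(f)=r_0(g)\in(0,\infty)$, then the rates of $f$ and $g$ agree for all $t\le0$ or for all $t\ge0$.*

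Suppose that they agree on $\{s,\dots,0\}$ but not at $s-1$. The common rate at $s$ is positive. It is finite, because $\infty$ can be preceded only by $\infty$. It is therefore an atom, and (R3) gives agreement from $s$ onwards.

It follows that the conclusion of (R3) holds for every $\rho\in(0,\infty)$. Indeed, if two storms with rate $\rho$ have different pasts, they share a future. Any third such storm differs in its past from one of them, and so shares that future too.

**(P2)** *If $r_0(f)<r_0(g)$, then $r_t(f)\le r_t(g)$ for all $t$.*

By (R1), a reversal of the inequality must pass through a time at which the rates are equal. They differ on both sides of that time, so the common value is neither $0$ nor $\infty$. This contradicts (P1).

Now condition on $(X_0,X_1)$ and put $\rho=X_1/X_0$. With two blocks, $\rho$ has a Lebesgue density. With one block, its law is equivalent to $\sigma$ on $(0,\infty)$. By (R2), $\Pi$ is almost surely a function of $\rho$.

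Split $\Phi$ into $\Phi_<$, $\Phi_=$ and $\Phi_>$ by comparing $r_0$ with $\rho$. By (F2) and (F3), the three parts are conditionally independent. The owner of time 1 has $r_0\ge\rho$, so by (P2) it dominates every member of $\Phi_<$ on $t\ge1$. Likewise the owner of time 0 dominates every member of $\Phi_>$ on $t\le0$. The past is therefore a function of $(\Phi_<,\Phi_=)$, and the future is a function of $(\Phi_=,\Phi_>)$.

With two blocks, $\rho$ is almost surely not an atom, so $\Phi_=$ is empty. With one block, $\Phi_=$ contains the owner, and all its members have the same shape on one side of the window. On that side their maximum is determined by $(X_0,X_1)$. In both cases the past and future are conditionally independent.

For a single profile and the window $\{-1,0\}$, (F2) shows that the owner of time 0 has age $k\in\mathcal B$ with probability proportional to $\psi_k$. The hidden storms that can affect the future have ages $k\in\mathcal A$, with intensity $\gamma z^{-2}dz$ on $z<X_0/\psi_k$. This gives (4.1).

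**Necessity.** Suppose that $\{X_t\}$ is Markov of order two and does not have form (ii). By the proof of Theorem 1, all members of $\mathcal K$ are summable.

Take $W=\{0,1\}$ and $u=(1,\rho)$, and write the two classes as
$$\mathcal L=\{f\in\mathcal K:f_0=1,\ f_1<\rho\},\qquad \mathcal R=\{f\in\mathcal K:f_0<1,\ f_1=\rho\}.$$
We choose $\rho$ outside the null set of Lemma 2 whenever that lemma is used. A storm is rescaled whenever it is placed in a class, and $Sf=f_{\cdot+1}$ denotes its shift.

A storm has a *dip* at $t$ if $f_{t-1}f_{t+1}>f_t^2$. The *trend* of the dip is $\nu=(f_{t+1}/f_{t-1})^{1/2}$, so that $r_{t-1}<\nu<r_t$.

**Case 1: no member of $\mathcal K$ has a dip.** Lemma 1 with $c=0$ excludes two or more consecutive zeros between positive values, and a single zero would be a dip. So all members of $\mathcal K$ are log-concave.

*Proof of (R1).* Suppose that $f$ and $g$ have rates $(r_0,r_1)$ equal to $(x,y)$ and $(x',y')$, where $y'<y\le x<x'$. Choose $\rho\in(x,x')$ with $\rho y'<xy$.

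At time 2, the storm $f\in\mathcal L$ has value $xy$. The storm $Sg\in\mathcal L$ has value at most $y'^2<xy$, and $g\in\mathcal R$ has value $\rho y'<xy$.

At time $-1$, the storm $Sf\in\mathcal L$ has value $1/x$. The storm $Sg\in\mathcal L$ has value $1/x'<1/x$, and $g\in\mathcal R$ has value at most $\rho/x'^2<1/x$.

So $\mathcal L$ is active at both times, contrary to Lemma 2.

*Proof of (R2).* Suppose that $\sigma$ has an absolutely continuous part. Then we can choose $\rho$ at which (5.3) holds, at which the one-block and two-block weights $\omega_1,\omega_2$ are both positive, and such that rates occur in both $(0,\rho)$ and $(\rho,\infty)$.

Take $s=-1$, $t=2$, $a=1/\rho$ and $b=\rho^2$. With one block, log-concavity gives $h_{-1}\le a$ and $h_2\le b$ almost surely. With two blocks, let these events have probabilities $A$ and $B$, and joint probability $J$. A storm with $r_{-1}\in(0,\rho)$ belongs to $\mathcal L$ and shows that $A<1$. A storm with $r_1\in(\rho,\infty)$ belongs to $\mathcal R$ and shows that $B<1$.

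After division by $z^2$, (5.3) is the polynomial identity
$$(\omega_1+\omega_2Jz)(\omega_1+\omega_2z)=(\omega_1+\omega_2Az)(\omega_1+\omega_2Bz).$$
At $z=-\omega_1/\omega_2$ it gives $(1-A)(1-B)=0$, a contradiction.

*Proof of (R3).* At an atom $\rho$ only the one-block partition has positive weight. So $h$ is a single storm, and (5.3) makes $h_s$ and $h_t$ independent for $s<0$ and $t>1$.

If neither were constant, there would be levels $a,b$ such that one member of $\mathcal K$ exceeds both and another exceeds neither, with the two storms equal on $W$. This contradicts Lemma 1. Hence all past values of $h$ are constant, or all future values are.

The process therefore has form (iii).

**Case 2: some member of $\mathcal K$ has a dip.**

Suppose first that no storm has two adjacent positive values. By Lemma 1, each storm is then supported on times of one parity. The processes $\{X_{2t}\}$ and $\{X_{2t+1}\}$ are independent and identically distributed, and each is Markov of order one. By Theorem 1 of Dombry and Eyi-Minko (2014), each is a Max-ARMA(1,0) process or the time reversal of one. The dip and summability exclude the independent and constant cases. This is form (i) with $\alpha_1=0$.

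From now on we assume that some rate lies in $(0,\infty)$.

*Step 1: if a dip has trend $\nu$, then no storm has two successive rates both below $\nu$, or both above $\nu$.*

Let $f$ have this dip at time 1, and suppose that $r_0(v),r_1(v)<\nu$ for some $v\in\mathcal K$. Choose $\rho<\nu$ above $r_0(f)$, $r_0(v)$ and $r_1(v)$, and different from every rate of $f$.

The storm $f$ is summable. If $\rho\ge1$, its rates cannot stay above $\rho$ at all times after 0. If $\rho\le1$, they cannot lie below $\rho$ at all times up to 0. So some shift $g$ of $f$ has $r_0(g)>\rho>r_1(g)$. We obtain the following values.

| Time | Large member of $\mathcal L$ | Small member of $\mathcal L$ | Small member of $\mathcal R$ |
|---|---|---|---|
| $2$ | $f$: value $\nu^2>\rho^2$ | $v$: value $<\rho^2$ | $g$: value $<\rho^2$ |
| $-1$ | $Sv$: value $>1/\rho$ | $Sg$: value $<1/\rho$ | $Sf$: value $\rho/\nu^2<1/\rho$ |

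Thus $\mathcal L$ is active at both times, contrary to Lemma 2. Time reversal gives the other assertion.

*Step 2: all dips have the same trend.*

Suppose that $f$ and $f'$ have dips at time 1, with trends $\nu<\nu'$. A rate in $(\nu,\nu')$ would, by Step 1, be followed by one that is both at most $\nu$ and at least $\nu'$. So every rate is *low* (at most $\nu$) or *high* (at least $\nu'$). By Step 1 again, low and high rates alternate.

Let $r_L$ be the supremum of the low rates and $r_H$ the infimum of the high rates. A positive low rate is followed by a finite high rate, and a finite high rate is preceded by a positive low rate. Hence $0<r_L<r_H<\infty$.

Either $\nu'^2>r_Lr_H$ or $\nu^2<r_Lr_H$. Time reversal exchanges these possibilities, so assume the first. Choose $\rho\in(r_L,r_H)$ with $\rho r_H<\nu'^2$.

At time 2, the members $f'$ and $f$ of $\mathcal L$ have values $\nu'^2$ and $\nu^2$. Every member of $\mathcal R$ has value at most $\rho r_L<\nu'^2$. So $\mathcal L$ is active at 2.

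At time $-1$, the values in $\mathcal L$ are the reciprocals of all the high rates, and have supremum $1/r_H$. One of them is $1/r_1(f')\le r_L/\nu'^2<1/r_H$. Also $Sf'\in\mathcal R$ has value $\rho/\nu'^2<1/r_H$. So $\mathcal L$ is active at $-1$, contrary to Lemma 2.

*Step 3: the shape of the storms.*

Let $\nu$ be the common trend. Reversing time if necessary, assume that $\nu\le1$, and put $\tilde f_t=\nu^{-t}f_t$.

Suppose that $\tilde f_t<\tilde f_{t-1}$. If $f_t=f_{t+1}=0$, then $f$ vanishes from $t$ onwards by Lemma 1. Otherwise Step 1 shows that $t$ is a dip, and Step 2 gives $\tilde f_{t+1}=\tilde f_{t-1}$. The mirror statement also holds.

Therefore $\tilde f$ has a constant level on the convex hull of its support, except at isolated interior dips. Since $\nu\le1$ and $f$ is summable, the support has a first point. Let $\delta<1$ be the infimum, over all dips of all storms, of the value at the dip divided by the level.

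Take $z\in(\delta,1)$, and a storm of level 1 with a dip below $z$. The set $\{t:z\tilde f_t>\tilde f_{t-1}\}$ consists of the first point of the support and the successors of the dips below $z$. Lemma 1 applies to this set, with $c$ a multiple of a shift of $f$. Hence this storm begins
$$1,\ \epsilon,\ 1\qquad\text{with }\epsilon<z.\tag{5.5}$$

*Step 4: all dips have the same depth, and storms do not end.*

Apply Lemma 2 with $\rho=\nu/z$, for almost every $z\in(\delta,1)$. Activity is unaffected by passing to $\tilde f$ and multiplying by $z$. The classes then become
$$\mathcal L=\{\tilde f_0=z,\ \tilde f_1<1\},\qquad \mathcal R=\{\tilde f_0<z,\ \tilde f_1=1\}.$$

A storm starting at time 0 gives a member of $\mathcal L$, and one starting at time 1 gives a member of $\mathcal R$. So the floor at time $-1$ is zero. The storm (5.5), started at time $-1$, shows that $\mathcal R$ is active there. Hence $\mathcal R$ is not active at time 2.

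The floor at time 2 is at most $z$. To see this, start (5.5) at time 0 for $\mathcal L$ and at time 1 for $\mathcal R$. So every member of $\mathcal R$ has $\tilde f_2\le z$. Letting $z\downarrow\delta$, we find that in a storm of level 1,
$$\tilde f_{t-1}\le\delta\text{ and }\tilde f_t=1\quad\text{imply}\quad\tilde f_{t+1}\le\delta.$$
By induction from the first point, every such storm is $1,\delta,1,\delta,\dots$, possibly ending after a 1. Since some rate lies in $(0,\infty)$, we have $\delta>0$.

If a storm ended, placing its last point at time 0 and then at time 1 would show that the floor at time 2 is zero. The storm (5.5), started at time 1, would then make $\mathcal R$ active at time 2. So no storm ends, and summability gives $\nu<1$.

All storms are thus multiples of shifts of
$$(1,\ \alpha_1,\ \alpha_2,\ \alpha_1\alpha_2,\ \alpha_2^2,\dots),\qquad \alpha_1=\delta\nu,\quad\alpha_2=\nu^2>\alpha_1^2.$$
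Homogeneity, shift invariance and the margins now determine $\mu$. By (2.2), the process has form (i). ∎

### 5.4 Proof of Theorem 3

**Part (a).** The case $p=q=0$ is trivial. Otherwise let $m=q+\max\{p,q\}$ and $W=\{1-m,\dots,0\}$.

Almost surely, two times $w,w'$ have the same owner exactly when $X_w/X_{w'}$ lies in the countable set of ratios of positive values of $\psi$. This is because the sizes of distinct storms almost surely have no ratio in any given countable set. Thus $\Pi$ is a function of $X_W$.

Let $w\ge1-q$ be the first point of a late block, and suppose that its owner starts at time $j$. If $w-j>q$, then (2.2) gives $\psi_{w-j}=\alpha_i\psi_{w-i-j}$ for some $i\le p$. Since $X_w\ge\alpha_iX_{w-i}$, the same storm owns $w-i$. But $w-i\ge1-q-p$ lies in $W$, contrary to the choice of $w$. Hence $j\ge1-2q\ge1-m$.

Let $\Phi_1$ consist of the owners of late blocks and the hidden storms starting at time $1-q$ or later. Let $\Phi_2=\Phi\setminus\Phi_1$. By (F2) and (F3), these are conditionally independent given $X_W$.

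All members of $\Phi_1$ vanish before $W$, so the past is a function of $\Phi_2$. All members of $\Phi_2$ start at time $-q$ or earlier, so $\Phi_1$ determines $Z_j$ for $j\ge1-q$. By (2.1), the future is a function of $X_W$ and $\Phi_1$. This proves (a).

By (F2), the owner of a late block $B$ starts at $j\in J_B$ with probability proportional to $v_j$, and then has size $1/v_j$. By (F3), the hidden storms starting at $j$ have intensity $\gamma z^{-2}dz$ on $z<1/v_j$. Substitution in (2.1) gives (4.2).

**Part (b).** Suppose that the process were Markov of order $m-1$. We apply Lemma 2 to $W=\{2-m,\dots,0\}$, with all coordinates of $u$ close to 1.

The profile has the unique maximum $\psi_q=\beta$, and its other values are at most $\max\{1,\alpha\beta\}<\beta$. So each class $\mathcal K_v(u)$ contains a storm peaking at $v$, and the floor is below 1 outside $W$.

Put $w=1-q$ and $s=1-m$. The class $\mathcal K_w(u)$ also contains a storm starting at $w$. Its value at time 1 is $\beta u_w>1$, so the class is active at 1.

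If $p>q$, then $s=w-p$. Among ages greater than $q$, the profile is uniquely largest at age $p+q$. So $\mathcal K_w(u)$ contains a storm peaking at $s$, with value $u_w/\alpha>1$ there. The class is active at $s$.

If $p\le q$, then $s=w-q$, and the storm peaking at $w$ has value $u_w/\beta$ at $s$. The storm starting at $w$ vanishes at $s$. For $v\in W\setminus\{w\}$, the storm peaking at $v$ has value at most $\alpha u_v/\beta$ at $s$. Again the class is active at $s$.

Both cases contradict Lemma 2.

**Part (c).** The atoms of $X_\kappa/X_0$ are the finite positive ratios $\psi_{k+\kappa}/\psi_k$. A profile with finite support gives a Max-ARMA$(0,q)$ process and has finitely many such ratios. We may therefore assume that the support is infinite.

For a Max-ARMA process we use the periodicity argument for knapsack functions (Gilmore and Gomory, 1966). Let $d$ maximise $\alpha_i^{1/i}$. The value $\psi_k$ is the largest product $\beta_j\alpha_{i_1}\cdots\alpha_{i_n}$ with $j+i_1+\dots+i_n=k$. Among any $d$ of the indices $i_l$, some non-empty subset has a sum divisible by $d$. That subset can be replaced by copies of $d$ without decreasing the product. Hence $\psi_k=\alpha_d\psi_{k-d}$ for $k>q+dp$, and each lag has finitely many ratios. Part (a) gives the Markov property.

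Conversely, suppose that the process is Markov of order $m$ and has finitely many ratios at each lag. Iterating (5.4) from the last peak gives infinitely many contact points, with gaps at most $m$ and non-increasing slopes below 1. These slopes take finitely many values, so they are eventually equal to some $\eta\in(0,1)$.

The sequence $\tilde\psi_k=\eta^{-k}\psi_k$ attains its maximum at all sufficiently late contact points. It takes finitely many values, because every large $k$ is at most $m$ steps after such a point.

Suppose that for each $i\in\{1,\dots,m\}$ there is a $k_i$ with $\tilde\psi_{k_i+i}<\tilde\psi_{k_i}$. Take a maximiser $t>m+\max_ik_i$ of $\tilde\psi$. Let $g^i$ be the storm that has age $k_i$ and value $\eta^{-i}\psi_t$ at time $t-i$. Then
$$g^i_{t-i}\ge\psi_{t-i},\qquad g^i_t<\psi_t,\qquad g^i_0=0.$$
So $\max_ig^i$ dominates $\psi$ on $\{t-m,\dots,t-1\}$ but is below it at times $0$ and $t$. This contradicts Lemma 1.

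Hence some $d\le m$ has $\tilde\psi_{k+d}\ge\tilde\psi_k$ for all $k$. Since $\tilde\psi$ takes finitely many values, there is a $q$ such that $\psi_k=\eta^d\psi_{k-d}$ for all $k>q$. Thus (2.2) holds with $\alpha_d=\eta^d$, all other $\alpha_i$ equal to zero, and $\beta_k=\psi_k$ for $k\le q$. ∎

## 6 Discussion

A long rising limb does not require a long memory. For a strictly log-concave hydrograph, the current level and its latest growth rate carry all the information needed for forecasting. Among non-periodic second-order chains, the only alternative to log-concave events is the saw-tooth of form (i). This suggests imposing log-concavity on $\beta_0,\dots,\beta_q$ when $q$ is increased to describe a large catchment.

The classification is complete only at order two. At higher orders, Theorem 1 gives necessary conditions and Theorem 3 gives a large class of examples. A list as short as that of Theorem 2 seems unlikely there, since every profile supported on $q+1$ consecutive times already occurs at order $2q$.

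The transition laws in Section 4 have atoms, so they rely on exact ratios between observations, which measured flows will not show. Condition (R2) shows that log-concave second-order chains cannot avoid such singular behaviour. Practical use therefore needs a layer of observation error. The result would be a hidden Markov model with a two-dimensional state and the transition law (4.1), and inference for that model remains to be developed.
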